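# An exponential lower bound for well-conditioned coupling flows without Gaussian padding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling flows such as RealNVP have been observed to be better conditioned when the data are padded with independent Gaussian coordinates. Padding also underlies the known construction of well-conditioned flows for log-concave targets, but it has remained unclear whether it is ever necessary. We prove that it is, in the black-box model where conditioners may evaluate the log-density of the target and its derivatives. Consider strongly log-concave targets on $\mathbb R^d$ with condition number $3$ and accuracy $\varepsilon\le d^{-5}$. Require all partial compositions of the flow to have bounded Jacobians and inverse Jacobians. If each conditioner reads half of the coordinates, an unpadded flow needs $\varepsilon^{-\Omega(d)}$ evaluations or bits of trained weights, whatever its depth, masks and coupling functions. With $d$ padding coordinates, $\mathrm{poly}(d/\varepsilon)$ gradient evaluations suffice, even for weakly log-concave targets. With $(1-\delta)d$ padding coordinates, the cost stays exponential. The lower bound is tight up to the constant in the exponent. Without padding, polynomial cost is attainable, but only with conditioning that deteriorates polynomially in $1/\varepsilon$.

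## 1 Introduction

Normalizing flows model a distribution as the image of a Gaussian under an invertible network. A widely used design stacks coupling layers, each of which reads half of the coordinates and uses them to transform the other half (Dinh et al., 2017; Kingma and Dhariwal, 2018; Durkan et al., 2019). Sampling and likelihood evaluation are then both cheap. Their numerical reliability depends on the Jacobians inside the network staying far from singular (Behrmann et al., 2021).

What does it cost to keep a coupling flow well conditioned? Koehler et al. (2021) proved universality with flows whose condition number grows at least like the inverse accuracy. They also found in experiments that appending Gaussian coordinates to the data improves training. Lee et al. (2021) then showed that Gaussian-padded, strongly log-concave targets admit well-conditioned approximations, and remarked that padding is essential for their proof. This leaves open whether padding is a convenience of the analysis or a requirement of the architecture. We settle this question for black-box constructions by proving an exponential separation.

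**Contributions.** We measure the cost of a flow by the number of bits in its weights and the number of times one forward pass consults the target.

1. We prove that well-conditioned coupling flows without padding have exponential cost, already for small perturbations of a Gaussian (Theorems 6 and 7). The bound allows any depth, arbitrary masks and linear mixing layers, non-affine couplings, and unlimited training time.
2. We construct padded affine coupling flows of polynomial cost with an explicit dimension-free conditioning bound (Theorem 8(a)). The targets need only be weakly log-concave, so they may be multimodal. For balanced masks, the required amount of padding is therefore $(1-o(1))d$ (Section 4.4).
3. We show that the lower bound is tight. Its exponent is attained up to a constant factor, and the obstruction disappears once hidden states may be polynomially ill-conditioned (Theorem 8(b) and (c)).

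### 1.1 Related Work

Universality of coupling flows was established by Huang et al. (2020) with zero padding, by Teshima et al. (2020) and Ishikawa et al. (2022) with invertible linear layers, and by Koehler et al. (2021) with a fixed balanced partition. Koehler et al. also prove a depth lower bound for flows with few parameters per layer. It applies to all invertible architectures and does not address padding. Draxler et al. (2024) obtain a universality result with individually bi-Lipschitz blocks, and Rehman and Friesecke (2026) prove Sobolev approximation of transport maps by RealNVP.

The closest work is that of Lee et al. (2021). For $I\preceq-\nabla^2\log p\preceq\kappa I$, they approximate $p\otimes\mathcal N(0,I_d)$ in $W_1$ by an affine coupling flow whose Jacobian has condition number $\kappa^{O(1)}$ on a large ball. They state no bound on depth or size and prove no lower bound for unpadded flows. Their conditioning requirement concerns the complete map, whereas ours concerns every partial composition. Theorem 8(b) shows that our lower bound needs this stronger requirement.

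Our upper bounds simulate the heat flow map of Kim and Milman (2012), known in generative modeling as the probability flow ODE (Song et al., 2021). Its Lipschitz properties were studied by Mikulincer and Shenfeld (2023) and Conforti et al. (2023). Iske and Schönlieb (2026) use it to analyze bi-Lipschitz flows without a coupling structure. Generating vector fields by brackets of shears goes back to Andersén and Lempert (1992). Lemma 12 combines the lattice encoding of Koehler et al. (2021) with a polynomial identity of the kind used in instance hiding (Beaver and Feigenbaum, 1990) and catalytic computation (Cook and Mertz, 2024).

In the lower bound, trained weights are handled by running the flow many times. This is the multi-instance method used for the box problem of Yao (1990); see Chung et al. (2020). The new ingredient is geometric: inside a well-conditioned flow, no conditioner can locate the sample that is being generated.

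**Paper outline.** Section 2 defines the model. Section 3 states two facts about conditioning. Section 4 presents the bounds, Section 5 proves the main one, and Section 6 concludes. The remaining proofs are in the Appendix.

**Notation.** We write $\gamma_k$, or simply $\gamma$, for the standard Gaussian measure, and $B_R$ for the closed centered Euclidean ball. The symbols $|\cdot|$ and $\|\cdot\|$ denote Euclidean and operator norms, and $\|f\|_{C^1(B)}=\sup_B(|f|+\|Df\|)$. A map is *$K$-conditioned* on a set if all singular values of its Jacobian lie in $[1/K,K]$ there. The letter $C$ denotes positive absolute constants that may change from line to line.

## 2 Preliminaries on coupling flows

Let $p\propto e^{-U}$ be a density on $\mathbb R^d$ with $d\ge2$. With $k\ge0$ padding coordinates, a flow acts on $\mathbb R^D$, where $D=d+k$, and should map $\gamma_D$ to $p\otimes\gamma_k$. An *affine coupling layer* keeps a block $z_S$ fixed and applies
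$$z_{S^c}\mapsto e^{a(z_S)}\odot z_{S^c}+b(z_S).$$
The pair $(a,b)$ is its *conditioner*. A flow $F=\ell_N\circ\dots\circ\ell_1$ has *partial compositions* $F_j=\ell_j\circ\dots\circ\ell_1$ for $0\le j\le N$.

Classes of smooth densities are so large that every architecture needs exponentially many bits to approximate all their members. To isolate the cost of the architecture, we give the conditioners an oracle. On input $x$, it returns $U(x)$ and all existing derivatives of $U$ at $x$. This describes flows whose layers evaluate the gradient of an energy (Caterini et al., 2018; Levy et al., 2018). It also describes any construction that uses a trained energy network as a subroutine.

**Definition 1 (Programs and designs).** A *layer that reads $n$ coordinates* has a set $S$ with $|S|\le n$ and a budget $q$. On input $z\in\mathbb R^D$, it makes at most $q$ oracle calls. Each call is located at a measurable function of $z_S$ and of the layer's previous answers. The output of the layer is a measurable function of $z$ and of these answers.

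A *program with $Q$ calls* is a finite sequence of such layers whose budgets sum to at most $Q$. A *design with $s$ bits and $Q$ calls* is a random list of $2^s$ programs with $Q$ calls, drawn independently of the target.

Training corresponds to selecting a program from the list, and may use full knowledge of $p$. The definition includes affine and spline couplings, as well as permutations and linear layers, which need no calls. Depth and computation are unrestricted.

For $\varepsilon\in(0,1)$, put
$$R=\sqrt D+\sqrt{2\log(1/\varepsilon)}.$$
Gaussian concentration gives $\gamma(B_R)\ge1-\varepsilon$.

**Definition 2 (Well-conditioned representation).** A program is *$(\varepsilon,K)$-good* for $U$ if, when run with the oracle of $U$, its layers are $C^1$-diffeomorphisms of $\mathbb R^D$ and
$$\mathrm{TV}(F_\#\gamma_D,\;p\otimes\gamma_k)\le\varepsilon,\qquad\text{every }F_j\text{ is }K\text{-conditioned on }B_{R+1}.$$
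A design *$(\varepsilon,K)$-represents* a class of potentials if, for each $U$ in the class, its list contains a good program with probability at least $1/2$.

The second requirement ensures that an infinitesimal perturbation of any hidden state is amplified by at most $K^2$, in either direction of the network. Table 1 summarizes our results.

*Table 1. Balanced flows for targets with $\frac12I\preceq\nabla^2U\preceq\frac32I$, accuracy $\varepsilon\le d^{-5}$ and large even $d$. Here "poly" means $\mathrm{poly}(d/\varepsilon)$.*

| Padding $k$ | Conditioning $K$ | Depth | Cost $Q+s$ | Result |
|---|---|---|---|---|
| $0$ | any constant | any | at least $\varepsilon^{-\Omega(d)}$ | Theorem 6 |
| $d$ | $2$ | poly | poly | Theorem 8(a) |
| $0$ | poly | poly | poly | Theorem 8(b) |
| $0$ | $2$ | poly | $\varepsilon^{-O(d)}$ | Theorem 8(c) |

## 3 Conditioning

Conditioning enters in two ways. It limits the information available inside a flow, and it can be controlled along a suitable transport. Both statements below are proved in Appendix A.

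### 3.1 What a conditioner can see

An ill-conditioned flow can shrink one block of coordinates and store the other block in the space that this frees. A conditioner then sees the whole sample. The next result rules this out when $K$ is small.

**Proposition 3 (A conditioner cannot locate the output).** Let $F$ and $G$ be $C^1$-diffeomorphisms of $\mathbb R^D$ that are $K$-conditioned on $B_{R+1}$. Let $|S|=n<d$, let $\zeta:\mathbb R^n\to\mathbb R^d$ be measurable, and let $0<\rho<1/(3K)$. Then
$$\gamma\big\{z\in B_R:\ |F(z)_{1:d}-\zeta(G(z)_S)|\le\rho\big\}\le\varepsilon^{-1}(CK^4)^D\rho^{\,d-n}.$$

No continuity of $\zeta$ is assumed, so the bound applies to arbitrary adaptive oracle calls.

### 3.2 Transport under weak log-concavity

**Definition 4 (Weak convexity; Conforti, 2024).** For $\alpha>0$ and $M\ge0$, a function $U$ is *$(\alpha,M)$-weakly convex* if, for all $x,y$,
$$\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\alpha|x-y|^2-2\sqrt M\tanh\big(\tfrac12\sqrt M|x-y|\big)\,|x-y|.$$

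The case $M=0$ is strong convexity. Positive values of $M$ allow several modes.

Let $v_t=1-e^{-2t}$. Let $p_t=e^{-V_t}$ be the law of $e^{-t}X+\sqrt{v_t}\,\xi$, where $X\sim p$ and $\xi\sim\gamma$ are independent. Put $u_t(x)=x-\nabla V_t(x)$. For $t\ge t'>0$, let $\mathsf X_{t,t'}$ be the flow of $\dot x=-u_\tau(x)$ from time $t$ back to time $t'$. This is the probability flow, and it maps $p_t$ to $p_{t'}$.

**Proposition 5 (Conditioning of the probability flow).** Let $U\in C^2$ be $(\alpha,M)$-weakly convex with $\nabla^2U\preceq LI$, where $\alpha\le1\le L$. Then every $\mathsf X_{t,t'}$ has singular values in
$$\big[L^{-1/2},\ \alpha^{-1/2}e^{M/(2\alpha)}\big].$$
Moreover, $p$ satisfies the log-Sobolev inequality $\mathrm{KL}(\nu\|p)\le\frac1{2\lambda}\int|\nabla\log\frac{d\nu}{dp}|^2\,d\nu$ with $\lambda=\alpha e^{-M/\alpha}$.

This proposition follows from known Hessian estimates; compare Conforti et al. (2023).

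## 4 Main result

The upper bounds hold under the following condition.

**Assumption 1 (Regularity of the target).** The potential $U\in C^2(\mathbb R^d)$ is $(\alpha,M)$-weakly convex, $\nabla^2U\preceq LI$ with $\alpha\le1\le L$, and $\nabla U(0)=0$.

The last two normalizations fix the units and the origin. The lower bounds already hold for the much smaller class
$$\mathcal U_d=\big\{U\in C^\infty(\mathbb R^d):\ \tfrac12I\preceq\nabla^2U\preceq\tfrac32I,\ \nabla U(0)=0\big\}.$$

### 4.1 Lower bound for balanced flows without padding

We begin with the standard architecture, where the bound is easiest to read.

**Theorem 6 (Lower bound without padding).** Let $d$ be even and $k=0$. Suppose that a design with $s$ bits and $Q$ calls, whose layers read $d/2$ coordinates, $(\varepsilon,K)$-represents $\mathcal U_d$.

1. If $\varepsilon\le d^{-5}$ and $d$ exceeds a constant depending only on $K$, then $Q+s\ge\varepsilon^{-d/50}\ge d^{\,d/10}$.
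2. If $(s+1)(Q+1)\le(d/\varepsilon)^\beta$ and $d\ge8(\beta+4)$, then $K\ge C^{-1}d^{-1/3}\varepsilon^{-1/32}$.

The second part shows that a polynomial loss of conditioning, as in the construction of Koehler et al. (2021), occurs in every efficient black-box construction.

### 4.2 Lower bound for general *n* and *k*

**Theorem 7 (Lower bound for coupling flows).** Let $n<d$, $k\ge0$, $K\ge1$ and $\varepsilon\in(0,1)$. Suppose that a design with $s$ bits and $Q$ calls, whose layers read $n$ coordinates, $(\varepsilon,K)$-represents $\mathcal U_d$. Then
$$(s+1)(Q+1)\ \ge\ \varepsilon^4\,(CK^4)^{-D}\,(d^4\varepsilon)^{-(d-n)/2}.\tag{1}$$
The same holds if the requirement $\mathrm{TV}\le\varepsilon$ in Definition 2 is replaced by $W_1\le\varepsilon^{3/2}$.

The exponent is governed by $d-n$, the amount by which the data dimension exceeds what a conditioner reads. Padding helps because it increases $n$ while $d$ stays fixed.

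### 4.3 Comparison to the padded case

Put $K_*=\max\{\sqrt L,\ \alpha^{-1/2}e^{M/(2\alpha)}\}$ and $\Gamma=\max\{D,K_*,1/\varepsilon\}$.

**Theorem 8 (Matching constructions).** In each of the following cases, there is a design with $s=0$ that $(\varepsilon,K)$-represents all potentials satisfying Assumption 1 with given $\alpha,M,L$. It calls only $\nabla U$ and has at most $\Gamma^C$ affine coupling layers, all using one fixed partition of the coordinates.

- **(a)** $k\ge1$, the partition separates data from padding, $Q\le\Gamma^C$, and $K=(1+\varepsilon)K_*$.
- **(b)** $k=0$, the partition into two nonempty blocks is arbitrary, $Q\le\Gamma^C$, and $K=\Gamma^C$. The complete map is still $(1+\varepsilon)K_*$-conditioned on $B_{R+1}$.
- **(c)** $k=0$, the partition into two nonempty blocks is arbitrary, $Q\le\Gamma^{Cd}$, and $K=(1+\varepsilon)K_*$.

The proof is given in Appendices C and D. For $\mathcal U_d$ we have $K_*=\sqrt2$. Part (a) with $k=d$ and Theorem 6 therefore separate padded from unpadded balanced flows, on the same class and with the same oracle. Part (c) matches the exponent of Theorem 6 up to a constant factor. It also shows that the exponential cost lies in the conditioners, since polynomial depth suffices.

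### 4.4 Guidelines for the amount of padding

Consider balanced masks, so that $n\le\lceil D/2\rceil$. If $k\le(1-\delta)d$ for a fixed $\delta>0$, then $d-n\ge(\delta d-1)/2$. For $\varepsilon=d^{-5}$ and $K=d^{o(1)}$, inequality (1) becomes
$$(s+1)(Q+1)\ge d^{(\delta/4-o(1))d}.$$
At $k=d$ the cost is polynomial. Doubling the dimension, as Lee et al. (2021) do, is thus asymptotically the least padding that works with balanced masks. With unbalanced masks, Theorem 8(a) needs only one extra coordinate, because a conditioner can then read all $d$ data coordinates.

## 5 Proof of the main result

We hide an independent sign in each small cell of $\mathbb R^d$. An accurate flow must favor the cells with positive sign. By Proposition 3, however, it almost never inspects the cell in which its output lands. Two propositions, proved in Appendix B, make this precise.

Let $r=C_1d^{3/2}\sqrt\varepsilon$, where $C_1$ is a large absolute constant. The *cells* are the cubes $r(a+[0,1)^d)$ with $a\in\mathbb Z^d$, and $c(x)$ is the cell containing $x$.

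**Proposition 9 (Hard targets).** Suppose that $r\le1$. There are a finite set $\mathcal C$ of cells and a smooth $\varepsilon^{-1/2}$-Lipschitz function $\psi:\mathbb R^d\to[0,1]$, vanishing near all cell boundaries, with the following properties. For $\sigma\in\{\pm1\}^{\mathcal C}$, extended by zero to the other cells, put
$$g_\sigma(x)=\sigma_{c(x)}\psi(x),\qquad U_\sigma(x)=\tfrac12|x|^2-80\varepsilon\,g_\sigma(x),\qquad p_\sigma\propto e^{-U_\sigma}.$$

1. We have $U_\sigma\in\mathcal U_d$, and the oracle's answer at $x$ depends on $\sigma$ only through $\sigma_{c(x)}$.
2. Every cell has $p_\sigma$-mass at most $r^d$.
3. At least half of all $\sigma$ satisfy $\int g_\sigma\,dp_\sigma\ge10\varepsilon$. We call these *admissible*.

Fix a program and run it successively on independent inputs $z_1,\dots,z_J\sim\gamma_D$, using the oracle of $U_\sigma$. Let $X_i$ consist of the first $d$ coordinates of the $i$-th output. Call run $i$ *fresh* if the cell $c(X_i)$ contains no oracle call of runs $1,\dots,i$ and none of $X_1,\dots,X_{i-1}$. Set
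$$Y_i=g_\sigma(X_i)\,\mathbf 1\{\text{run }i\text{ is fresh}\},\qquad \bar Y=\frac1J\sum_{i=1}^JY_i.$$

**Proposition 10 (Fresh signs are unpredictable).** If $\sigma$ is uniform and independent of the inputs, then $\mathbb P(\bar Y\ge2\varepsilon)\le e^{-2J\varepsilon^2}$.

*Proof of Theorem 7.* Let $\rho=r\sqrt d=C_1(d^4\varepsilon)^{1/2}$ be the diameter of a cell. If $3K\rho\ge1$, the right-hand side of (1) is at most $(CK^4)^{-D}(3KC_1)^{d-n}\le1$, and there is nothing to prove. So assume $3K\rho<1$, which gives $r\le\rho<1$.

Let $\Delta$ denote the bound in Proposition 3, and let $J=\lceil(s+1)/\varepsilon^3\rceil$. We claim that
$$Q\Delta\le\varepsilon\qquad\text{and}\qquad J(Q+1)r^d\le\varepsilon\tag{2}$$
cannot both hold. If the first fails, then $Q\ge\varepsilon^2(CK^4)^{-D}\rho^{-(d-n)}$. If the second fails, then $(s+1)(Q+1)\ge\frac12\varepsilon^4r^{-d}\ge\frac12\varepsilon^4\rho^{-(d-n)}$. Either inequality implies (1).

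Assume (2). Fix a program and an admissible $\sigma$ for which it is good. Every function $g(x)=\tau_{c(x)}\psi(x)$ with $|\tau_c|\le1$ is bounded by $1$ and is $\varepsilon^{-1/2}$-Lipschitz. Under either accuracy requirement,
$$\Big|\mathbb E[g(X_i)\mid\sigma]-\int g\,dp_\sigma\Big|\le2\varepsilon.\tag{3}$$
In particular, $\mathbb E[g_\sigma(X_i)\mid\sigma]\ge8\varepsilon$. We now bound the contribution of runs that are not fresh.

*Calls made in the same run.* Since $\sigma$ is fixed, each call of layer $j$ is located at $\zeta(F_{j-1}(z_i)_S)$ for some measurable $\zeta$. We may enlarge $S$ so that $|S|=n$. A call in $c(X_i)$ lies within distance $\rho$ of $X_i$. Apply Proposition 3 with $G=F_{j-1}$ and sum over the calls. The probability that run $i$ makes a call in $c(X_i)$ is then at most $\gamma(B_R^c)+Q\Delta\le2\varepsilon$.

*Earlier runs.* Their calls and outputs occupy a set $\mathcal S$ of at most $J(Q+1)$ cells. Given $\sigma$, this set is independent of $X_i$. Apply (3) with $\tau=\mathbf 1_{\mathcal S}$ and use Proposition 9(2). This gives
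$$\mathbb E\big[\psi(X_i)\mathbf 1\{c(X_i)\in\mathcal S\}\mid\sigma\big]\le2\varepsilon+J(Q+1)r^d\le3\varepsilon.$$

Together, these estimates yield $\mathbb E[\bar Y\mid\sigma]\ge8\varepsilon-2\varepsilon-3\varepsilon=3\varepsilon$. Since $\bar Y\le1$, it follows that $\mathbb P(\bar Y\ge2\varepsilon\mid\sigma)\ge\varepsilon$.

By Proposition 10, the fraction of all $\sigma$ that are admissible and for which a given program is good is therefore at most $\varepsilon^{-1}e^{-2J\varepsilon^2}$. For a list of $2^s$ programs, the fraction is at most
$$2^s\varepsilon^{-1}e^{-2(s+1)/\varepsilon}\le\varepsilon^{-1}e^{-2/\varepsilon}\le e^{-2}<\tfrac14.$$
On the other hand, at least half of all $\sigma$ are admissible, and the design succeeds on each with probability at least $1/2$. The expected fraction is thus at least $1/4$, a contradiction. ∎

*Proof of Theorem 6.* Here (1) reads $(s+1)(Q+1)\ge\varepsilon^4(CK^4)^{-d}(d^4\varepsilon)^{-d/4}$.

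For part 1, we have $d^4\varepsilon\le\varepsilon^{1/5}$. For large $d$, also $CK^4\le d^{1/40}\le\varepsilon^{-1/200}$ and $4\le d/200$. Hence $(s+1)(Q+1)\ge\varepsilon^{-d/25}$. This forces $Q+s\ge2$, and then $(Q+s)^2\ge(s+1)(Q+1)$.

For part 2, taking $d$-th roots gives
$$CK^4\ge d^{-1-\beta/d}\,\varepsilon^{-1/4+(\beta+4)/d}\ge d^{-9/8}\varepsilon^{-1/8}.\qquad∎$$

## 6 Conclusion

For black-box access to smooth, strongly log-concave targets, a balanced coupling flow cannot be efficient, well conditioned throughout, and unpadded at the same time. Any two of these properties can be achieved. This identifies a mechanism by which Gaussian padding helps: it lets a conditioner see the whole sample without any part of the state being compressed.

The result has three limitations. It is an oracle bound, so it does not exclude conversions that exploit the internal structure of a network computing $U$. It concerns inverse polynomial accuracy, and we do not know what happens at constant accuracy in high dimension. Finally, the exponents in Theorem 8 are large, and the constructions are not intended as practical architectures.

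## Appendix

- Appendix A proves the two conditioning results, Propositions 3 and 5.
- Appendix B proves Propositions 9 and 10, which completes the lower bound.
- Appendix C implements one step of an ODE by affine couplings.
- Appendix D combines these steps to prove Theorem 8.

## A Conditioning

*Proof of Proposition 3.* We first note that, for $z,z'\in B_R$,
$$|F(z)-F(z')|<1/K\quad\Longrightarrow\quad|z-z'|\le K|F(z)-F(z')|.\tag{4}$$
Indeed, traverse the segment from $F(z)$ to $F(z')$ in unit time. Its preimage starts at $z$ and has speed at most $K|F(z)-F(z')|<1$ while it is in $B_{R+1}$. Hence it never leaves that ball, and (4) follows.

Let $A$ be the set in the statement. Then $\gamma(A)\le\mathrm{vol}(A)\le K^D\mathrm{vol}(G(A))$. We bound the last volume by slicing according to $y=G(z)_S$. Since $G$ is $K$-Lipschitz on $B_R$, the value $y$ lies in a ball of radius $KR$ in $\mathbb R^n$.

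Fix $y$ and let $A_y=\{z\in A:G(z)_S=y\}$. The set $F(A_y)$ lies in the product of a $d$-dimensional ball of radius $\rho$ and a $k$-dimensional ball of radius $KR$. It is therefore covered by at most $(3KR/\rho)^k$ sets of diameter at most $3\rho$. By (4), the slice $G(A_y)$ is covered by equally many sets of diameter at most $3K^2\rho$.

Write $\omega_j$ for the volume of the unit ball in $\mathbb R^j$. Fubini's theorem gives
$$\gamma(A)\le K^D\,\omega_n(KR)^n\,(3KR/\rho)^k\,\omega_{D-n}(3K^2\rho)^{D-n}\le(9K^4)^D\,\omega_n\omega_{D-n}R^D\,(\rho/R)^{d-n}.$$
From $1=\int_{\mathbb R^j}e^{-\pi|x|^2}dx\ge e^{-\pi D}\omega_jD^{j/2}$, we get $\omega_n\omega_{D-n}\le e^{2\pi D}D^{-D/2}$. Moreover,
$$(R/\sqrt D)^D\le\exp\sqrt{2D\log(1/\varepsilon)}\le e^{D/2}/\varepsilon.$$
Since $R\ge1$, the claim follows. ∎

*Proof of Proposition 5.* Put $b_t=1+\alpha(e^{2t}-1)$. We use the known estimate
$$\nabla^2V_t\succeq\Big(\frac{\alpha e^{2t}}{b_t}-\frac{Me^{2t}}{b_t^2}\Big)I,\tag{5}$$
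valid for every $(\alpha,M)$-weakly convex $U$. It is the Ornstein–Uhlenbeck case of Kremling et al. (2025, Proposition 3), which builds on Conforti (2024) and Gentiloni-Silveri and Ocello (2025).

The conditional law of $X$ given $e^{-t}X+\sqrt{v_t}\,\xi=x$ is
$$\pi_{t,x}\propto e^{-W},\qquad W(z)=U(z)+\frac{|x-e^{-t}z|^2}{2v_t}.$$
Differentiating under the integral sign gives
$$\nabla V_t(x)=\frac{x-e^{-t}\,\mathbb E_{\pi_{t,x}}Z}{v_t},\qquad\nabla^2V_t(x)=\frac I{v_t}-\frac{e^{-2t}}{v_t^2}\mathrm{Cov}(\pi_{t,x}).\tag{6}$$
By the Cramér–Rao inequality, $\mathrm{Cov}(\pi_{t,x})\succeq(L+e^{-2t}/v_t)^{-1}I$. Together with (5), this yields
$$-\frac{L-1}{1+L(e^{2t}-1)}\,I\ \preceq\ Du_t\ \preceq\ \Big(\frac{1-\alpha}{b_t}+\frac{Me^{2t}}{b_t^2}\Big)I.\tag{7}$$
The left coefficient is nonpositive, and its integral over $(0,\infty)$ is $-\frac12\log L$. The right coefficient is nonnegative, and its integral is $\frac12\log\frac1\alpha+\frac M{2\alpha}$. Grönwall's inequality for the linearized flow gives the bounds on the singular values.

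Finally,
$$\mathrm{TV}\big((\mathsf X_{t,t'})_\#\gamma,\,p\big)\le\mathrm{TV}(\gamma,p_t)+\mathrm{TV}(p_{t'},p),$$
which tends to zero as $t\to\infty$ and $t'\to0$. The Gaussian log-Sobolev inequality passes to Lipschitz images and to their weak limits. This proves the second statement. ∎

## B Proof of the main result

*Proof of Proposition 9.* Choose a smooth $1$-periodic function $\phi:\mathbb R\to[0,1]$ with $|\phi'|\le Cd$ and $|\phi''|\le Cd^2$. Let it vanish within distance $1/(16d)$ of $\mathbb Z$ and equal $1$ at distance at least $1/(8d)$. Put $\psi(x)=\prod_i\phi(x_i/r)$. For large $C_1$,
$$\max\{|\nabla\psi|^2,\|\nabla^2\psi\|\}\le Cd^3/r^2\le1/(160\varepsilon).$$
As $\psi$ vanishes near the cell boundaries, and in particular near the origin, the Lipschitz bound and part 1 follow.

Let $\theta=80\varepsilon$. Since $r\le1$ and $C_1$ is large, we have $\theta\le1/2$. Hence each cell has mass at most $e^{2\theta}(2\pi)^{-d/2}r^d\le r^d$, which is part 2.

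For a standard normal variable $\xi$, unimodality shows that the density of $\xi/r$ modulo $1$ is at most $1+r/\sqrt{2\pi}\le1.4$. A union bound over the coordinates gives $\gamma\{\psi=1\}\ge1-1.4/4=0.65$. Choose $\mathcal C$ with total Gaussian mass at least $0.9$. Then $\int g_\sigma^2\,d\gamma\ge1/2$.

By symmetry, at least half of all $\sigma$ satisfy $\int g_\sigma\,d\gamma\ge0$. For $|g|\le1$, we have $g(e^{\theta g}-1)\ge\theta g^2/2$. For these $\sigma$, therefore,
$$\int g_\sigma\,dp_\sigma=\frac{\int g_\sigma e^{\theta g_\sigma}d\gamma}{\int e^{\theta g_\sigma}d\gamma}\ge e^{-\theta}\,\frac\theta4\ge\frac\theta8=10\varepsilon.\qquad∎$$

*Proof of Proposition 10.* Reveal the inputs first, and then reveal signs as they are needed. Each oracle call reveals the sign of its cell. At the end of run $i$, we also reveal the sign of $c(X_i)$.

Just before this last step, both $X_i$ and the freshness of run $i$ are determined by what has been revealed. If the run is fresh, then $\sigma_{c(X_i)}$ is either zero or conditionally uniform on $\{\pm1\}$. Thus the $Y_i$ are martingale differences bounded by $1$. The Azuma–Hoeffding inequality gives the claim. ∎

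## C One step of an ODE by affine couplings

Write the fixed partition as $z=(x,y)$. In case (a) of Theorem 8, $x$ is the data block and $y$ is the padding. Vector fields on $\mathbb R^d$ are extended with zero $y$-components. In cases (b) and (c), let $x\in\mathbb R^m$ and $y\in\mathbb R^n$ with $1\le m\le n$, and write $x=(w,x')$ with $w\in\mathbb R$.

**Proposition 11 (One step).** There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge D$, and let $u\in C^2(\mathbb R^d;\mathbb R^d)$ satisfy $|u(0)|,\|Du\|,\|D^2u\|\le\Lambda$. Suppose that $|\hat u-u|\le\Lambda^{-C_0}$ on $B_{4\Lambda}$ and that $0<h\le\Lambda^{-C_0}$. In each of the three cases, there is a composition $\Phi$ of at most $\Lambda^{C_0}$ affine coupling layers such that
$$\|\Phi-\mathrm{id}-hu\|_{C^1(B_\Lambda)}\le h/\Lambda.$$
Its conditioners depend on $u$ only through evaluations of $\hat u$. They use at most $\Lambda^{C_0}$ evaluations in cases (a) and (b), and at most $\Lambda^{C_0d}$ in case (c). The partial compositions of $\Phi$ are within $1/\Lambda$ of the identity in $C^1(B_\Lambda)$ in cases (a) and (c). In case (b), they are $\Lambda^{C_0}$-conditioned on $B_\Lambda$.

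We call a smooth function constructed below *tame* if, for every $j$, its partial derivatives of order at most $j$ are bounded by $(\Lambda+|z|)^{C_j}$, where $C_j$ depends only on $j$. The function may also depend on a parameter $\tau\in[-1,1]$. Since $2\le D\le\Lambda$, tameness is preserved by sums of $\Lambda^C$ terms. It is also preserved by a bounded number of products, compositions, derivatives and antiderivatives.

### C.1 Interpolation from few evaluations

Let $\mathcal O=\{0,\frac1{d+1},\dots,\frac d{d+1}\}$. Shifts by $o\in\mathcal O$ and floors act coordinatewise. Call a vector with at most $d$ coordinates *safe* if each coordinate is at distance at least $1/(4(d+1))$ from $\mathbb Z$.

Choose a tame $1$-periodic function $\phi_1$ with values in $[0,1]$. Let it vanish within distance $1/(4(d+1))$ of $\mathbb Z$ and equal $1$ at distance at least $1/(2(d+1))$. For each coordinate $\xi_i$, at most one $o\in\mathcal O$ has $\phi_1(\xi_i-o)<1$. There are more shifts than coordinates, so the denominator of
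$$\chi_o(\xi)=\frac{\prod_i\phi_1(\xi_i-o)}{\sum_{o'}\prod_i\phi_1(\xi_i-o')}$$
is at least $1$. The functions $\chi_o$ thus form a tame partition of unity, and $\xi-o$ is safe on the support of $\chi_o$.

Divide the $d$ arguments of $u$ into three groups $z^{(1)},z^{(2)},z^{(3)}$, which may be empty. In cases (b) and (c), use $w,x',y$. In case (a), the choice is arbitrary. In this appendix, $r\le1$ denotes a new mesh size. For $\mathbf o\in\mathcal O^3$, define
$$\chi_{\mathbf o}(z)=\prod_{j=1}^3\chi_{o_j}(z^{(j)}/r),\qquad \bar z_{\mathbf o}^{(j)}=r\big(\lfloor z^{(j)}/r-o_j\rfloor+o_j\big).$$

For $\bar z\in B_{3\Lambda}$, let $\mathcal T_{\bar z}$ be the affine map with value $\hat u(\bar z)$ at $\bar z$ and partial derivatives $(\hat u(\bar z+r^2e_i)-\hat u(\bar z))/r^2$. For other $\bar z$, put $\mathcal T_{\bar z}=0$. Define
$$\tilde u(z)=\sum_{\mathbf o\in\mathcal O^3}\chi_{\mathbf o}(z)\,\mathcal T_{\bar z_{\mathbf o}}(z).\tag{8}$$
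This map is smooth, because $\bar z_{\mathbf o}$ is locally constant near the support of $\chi_{\mathbf o}$.

Suppose that $|\hat u-u|\le r^4$ on $B_{4\Lambda}$. For $z\in B_{2\Lambda}$, we have $|z-\bar z_{\mathbf o}|\le r\sqrt d$. By Taylor's theorem, $\mathcal T_{\bar z_{\mathbf o}}-u$ has size at most $\Lambda^Cr^2$ and derivative at most $\Lambda^Cr$ at $z$. Also $|\nabla\chi_{\mathbf o}|\le\Lambda^C/r$. These constants do not depend on $r$. We can therefore fix $r=\Lambda^{-C}$ such that
$$\|\tilde u-u\|_{C^1(B_{2\Lambda})}\le1/(2\Lambda).\tag{9}$$
Then $\tilde u$ is tame. Its value and derivatives at a point require at most $(d+1)^4$ evaluations of $\hat u$.

### C.2 Reading a table indexed by both blocks

This subsection is needed only in cases (b) and (c). Put $A=\lceil4\Lambda/r\rceil$.

**Lemma 12 (Table look-up).** Given $\vartheta=\Lambda^{-C}$, there are numbers $\delta$ and $\eta$ of the same form with the following property. Let $P:\mathbb Z^{m-1}\times\mathbb Z^n\to[-1,1]$ be supported in $[-A,A]^{d-1}$, and let $o_2,o_3,o_4\in\mathcal O$. Call $z\in B_{2\Lambda}$ *regular* if $x'/r-o_2$, $y/r-o_3$ and $y/\delta-o_4$ are safe. Then there is a tame function $H(x',y)$ such that:

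1. Near each regular point, $H$ is constant and congruent to $P(a,b)$ modulo $1$, where $a=\lfloor x'/r-o_2\rfloor$ and $b=\lfloor y/r-o_3\rfloor$.
2. The maps $\Theta^{\pm1}:w\mapsto w\pm\eta H(x',y)$ are within $\vartheta$ of the identity in $C^1(\mathbb R^d)$. Each is a composition of at most $\Lambda^C$ affine coupling layers.
3. In case (b), each conditioner reads at most one entry of $P$, and the partial compositions are $\Lambda^C$-conditioned. In case (c), the partial compositions are within $\vartheta$ of the identity in $C^1(\mathbb R^d)$.

*Proof.* Choose a tame $1$-periodic function $\phi_0$ with values in $[0,1]$ that vanishes near $\mathbb Z$ and equals $1$ at distance at least $1/(8(d+1))$. For a table $E$ on an integer lattice with entries bounded by $\Lambda^C$, put
$$\langle E\rangle(\xi)=E(\lfloor\xi\rfloor)\prod_i\phi_0(\xi_i).$$
This function is tame, has $C^1$-norm at most $\Lambda^C$, and is constant and equal to $E(\lfloor\xi\rfloor)$ near every safe $\xi$.

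Let $\iota(a)=(1,a,0,\dots,0)\in\mathbb Z^n$ if $|a|_\infty\le A$, and let $\iota(a)=0$ otherwise. Put $\varphi(x')=\langle\iota\rangle(x'/r-o_2)$. Near a regular point, $|a|_\infty\le A$ and $\varphi=\iota(a)$.

*Case (b).* Define
$$g(y)=\sum_{|a|_\infty\le A}\langle P(a,\cdot)\rangle\Big(\frac{24\Lambda\,(y-\iota(a))}r-o_3\Big),\qquad H(x',y)=g\Big(\frac y{24\Lambda}+\varphi(x')\Big).$$
The summands of $g$ are supported in the disjoint cubes $|y-\iota(a)|_\infty\le1/4$. Hence $g$ is tame and reads at most one entry of $P$, and property 1 holds. To implement $\Theta^{\pm1}$, apply $y\mapsto y/(24\Lambda)+\varphi(x')$, then $w\mapsto w\pm\eta g(y)$, and then the inverse of the first layer. Properties 2 and 3 follow for a small enough $\eta=\Lambda^{-C}$.

*Case (c).* Let $q=2Ad$. For each $b$, Lagrange interpolation gives a polynomial of degree at most $q$ that agrees with $P(\cdot,b)$ on $\{-A,\dots,A\}^{m-1}$. Homogenize it using the first coordinate of $\mathbb R^n$. This yields a homogeneous polynomial $G_b$ of degree $q$ with $q!\,G_b(\iota(a))=P(a,b)$ for $|a|_\infty\le A$.

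For any $\nu\in\mathbb Z^n$, the coefficient of $j^q$ in $G_b(\nu+j\iota(a))$ is $G_b(\iota(a))$. Taking the $q$-th finite difference in $j$ gives
$$\sum_{j=0}^q(-1)^{q-j}\binom qjG_b(\nu+j\iota(a))=P(a,b).\tag{10}$$

Put $b(\nu)=\lfloor\delta\nu/r-o_3\rfloor$. Let $E_j(\nu)\in[0,1)$ be the fractional part of $(-1)^{q-j}\binom qjG_{b(\nu)}(\nu)$, and define
$$g_j(y)=\langle E_j\rangle(y/\delta-o_4),\qquad H(x',y)=\sum_{j=0}^qg_j\big(y+j\delta\varphi(x')\big).$$
Because we take fractional parts, $H$ is tame however large the values of $G_b$ are.

Near a regular point, $H$ equals the constant $\sum_jE_j(\nu+j\iota(a))$, where $\nu=\lfloor y/\delta-o_4\rfloor$. We have $|\delta(\nu+j\iota(a))-y|_\infty\le\delta(2+qA)$. Choose $\delta$ so that this is less than $r/(4(d+1))$. Since $y/r-o_3$ is safe, $b(\nu+j\iota(a))=b$ for every $j$. Property 1 now follows from (10).

To implement $\Theta^{\pm1}$, apply $w\mapsto w\pm\eta g_j(y)$ followed by $y\mapsto y+\delta\varphi(x')$, for $j=0,\dots,q$. Finish with $y\mapsto y-(q+1)\delta\varphi(x')$. Each partial composition shifts $y$ by $j\delta\varphi$ for some $j\le q+1$, and shifts $w$ by $\pm\eta$ times a partial sum of $H$. Choosing first $\delta$ and then $\eta$ as small enough powers of $1/\Lambda$ gives properties 2 and 3. ∎

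### C.3 Commutators

A *letter* is either a map $\Theta^{\pm1}$ from Lemma 12, or one of the families of affine coupling layers
$$z_i\mapsto z_i+\tau^jg,\qquad z_i\mapsto e^{\sin(\tau^jg)}z_i.$$
Here $1\le j\le C$, and $g$ is a tame function of the block that does not contain $z_i$. Letters are tame, and their inverses are letters.

A vector field $V$ is *realizable* if some composition $\Psi_\tau$ of at most $C$ letters satisfies $\Psi_\tau=\mathrm{id}+\tau^jV+O(\tau^{j+1})$ pointwise, for some $1\le j\le C$. Tameness and Taylor's theorem then give
$$\|\Psi_{h^{1/j}}-\mathrm{id}-hV\|_{C^1(B_{2\Lambda})}\le\Lambda^Ch^{1+1/C}\qquad(0<h\le1).\tag{11}$$
With $g$ as above, the fields $g\,\partial_i$ and $gz_i\,\partial_i$ are realizable.

**Lemma 13 (Closure).** If $V$ and $V'$ are realizable, then so are $V+V'$, the bracket $[V,V']=DV'\,V-DV\,V'$, and the pullback $(D\Theta)^{-1}(V\circ\Theta)$.

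*Proof.* Let $\Psi_\tau$ and $\Psi'_\tau$ realize the two fields with orders $j$ and $j'$. The sum is realized by $\Psi_{\tau^{j'}}\circ\Psi'_{\tau^j}$, and the pullback by $\Theta^{-1}\circ\Psi_\tau\circ\Theta$.

For the bracket, write $\Psi_\tau=\mathrm{id}+\tau^jV_\tau$ and $\Psi'_\tau=\mathrm{id}+\tau^{j'}V'_\tau$, with $V_\tau$ and $V'_\tau$ smooth. Then
$$\Psi'_\tau\circ\Psi_\tau-\Psi_\tau\circ\Psi'_\tau=\tau^{j'}(V'_\tau\circ\Psi_\tau-V'_\tau)-\tau^j(V_\tau\circ\Psi'_\tau-V_\tau)=\tau^{j+j'}[V,V']+O(\tau^{j+j'+1}).$$
Thus $(\Psi_\tau\circ\Psi'_\tau)^{-1}\circ\Psi'_\tau\circ\Psi_\tau$ realizes $[V,V']$. ∎

Each field below uses this lemma a bounded number of times, so all constants remain absolute.

### C.4 Proof of Proposition 11

We first show that $\tilde u$ agrees on $B_{2\Lambda}$ with a sum of at most $\Lambda^C$ realizable fields. For every tame $f(x)$, the field
$$f\,\partial_{x_i}=[f\,\partial_{y_1},\ y_1\partial_{x_i}]+(\partial_{x_i}f)\,y_1\partial_{y_1}\tag{12}$$
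is realizable. Taking $f=\tilde u_i$ settles case (a).

In cases (b) and (c), expand each component of (8) in three ways:

- Insert the partition of unity $\sum_{o_4}\chi_{o_4}(y/\delta)=1$.
- Split according to the value of $\lfloor w/r-o_1\rfloor\in\{-A,\dots,A\}$.
- Expand $\mathcal T_{\bar z}$ in the monomials $1,z_1,\dots,z_d$.

This gives at most $\Lambda^C$ terms of the form $f(x)g(y)E(a,b)\,\partial_i$. Here $f$ and $g$ are tame, and every point of $B_{2\Lambda}$ in the support of $fg$ is regular. The table $E$ is supported in $[-A,A]^{d-1}$, and each entry needs at most $d+1$ evaluations of $\hat u$. After moving a factor $\Lambda^C$ into $f$, we have $|E|\le1$.

Apply Lemma 12 to $P=\frac1{2\pi}\arcsin E$, and put $\Sigma=\sin(2\pi H)$. Near regular points, $\Sigma$ is constant and equal to $E(a,b)$. Note that $\Sigma$ does not depend on $w$.

Let $\omega=2\pi/\eta$. The field $\sin(\omega w)\partial_w$ is realizable by (12), and its pullback under $\Theta$ is $\sin(\omega w+2\pi H)\partial_w$. Writing $\bar f=\int_0^wf$, we obtain in turn the realizable fields
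$$\begin{aligned}
\big[\sin(\omega w+2\pi H)\,\partial_w,\ \omega^{-1}\sin(\omega w)\,\partial_w\big]&=\Sigma\,\partial_w,\\
\big[\Sigma\,\partial_w,\ gw\,\partial_w\big]&=g\Sigma\,\partial_w,\\
\big[g\Sigma\,\partial_w,\ \bar f\,\partial_w\big]&=fg\Sigma\,\partial_w.
\end{aligned}$$

Now let $z_i$ be a coordinate other than $w$. The field $w\,\partial_i$ is realizable, either directly or by (12). The function $w\,\partial_i(fg)$ is again a product of a tame function of $x$ and a tame function of $y$. Hence
$$[fg\Sigma\,\partial_w,\ w\,\partial_i]+w\,\partial_i(fg)\,\Sigma\,\partial_w=fg\Sigma\,\partial_i-wfg\,(\partial_i\Sigma)\,\partial_w$$
is realizable. The last term vanishes on $B_{2\Lambda}$, because $\Sigma$ is constant near regular points. This completes the decomposition.

Compose the maps (11) for all fields in the decomposition, and call the result $\Phi$. Each factor is within $\Lambda^Ch$ of the identity in $C^1(B_{2\Lambda})$. For large $C_0$, every product of initial factors is therefore within $\Lambda^Ch$ of the identity in $C^1(B_\Lambda)$.

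The second derivatives of the fields are at most $\Lambda^C$ on $B_{2\Lambda}$. So the factor belonging to $V$ adds $hV$ to this product, up to a $C^1$-error of $\Lambda^Ch^{1+1/C}$. Summing over the factors gives
$$\|\Phi-\mathrm{id}-h\tilde u\|_{C^1(B_\Lambda)}\le\Lambda^Ch^{1+1/C}\le h/(2\Lambda).$$
Together with (9), this is the asserted accuracy.

A partial composition of $\Phi$ consists of complete factors, at most $C$ further letters, and possibly part of one $\Theta^{\pm1}$. The conditioning claims follow from Lemma 12 by choosing $\vartheta$ small and then $C_0$ large. The counts of layers and evaluations follow from Section C.1 and Lemma 12. In case (c), a conditioner may read its whole table, which has at most $(2A+1)^d$ entries. ∎

## D Proof of Theorem 8

Throughout, we use $L,1/\alpha,M\le\Gamma^2$, which also gives $\|\nabla^2U\|\le\Gamma^2$.

**Step 1: Truncating time.** Let $Z$ have density proportional to $e^{-W}$, where $W$ is $(\alpha,M)$-weakly convex. Integration by parts gives
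$$d=\mathbb E\langle\nabla W(Z),Z\rangle\ge\alpha\,\mathbb E|Z|^2-(2\sqrt M+|\nabla W(0)|)\,\mathbb E|Z|.$$
Hence
$$\mathbb E|Z|^2\le\Gamma^C(1+|\nabla W(0)|^2).\tag{13}$$
This applies to $p$ and to every $\pi_{t,x}$.

Translating $p$ by a vector $v$ changes it by at most $|v|\int|\nabla p|$ in $L^1$. Dilating it by $e^{-t}$ changes it by at most $t\int|\mathrm{div}(xp)|$. Both integrals are at most $\Gamma^C$ by (13). Thus $\mathrm{TV}(p_t,p)\le\Gamma^C\sqrt t$ for $t\le1$. For $t\ge1$, convexity gives $\mathrm{KL}(p_t\|\gamma)\le e^{-2t}(\mathbb E|X|^2+d)$. We can therefore fix $t_0=\Gamma^{-C}$ and $t_1=\Gamma^C$ with
$$\mathrm{TV}(p_{t_0},p)+\mathrm{TV}(p_{t_1},\gamma)\le\varepsilon/5.\tag{14}$$

**Step 2: Regularity.** By Proposition 5, every $\pi_{t,x}$ satisfies a log-Sobolev inequality with $\lambda\ge K_*^{-2}$. Its third central moment tensor thus has operator norm at most $CK_*^3$. The tensor $\nabla^3V_t(x)$ equals this tensor times $-(e^{-t}/v_t)^3$. Using also (6), (7) and (13), we obtain
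$$|u_t(0)|,\ \|Du_t\|,\ \|D^2u_t\|\le\Gamma^C\qquad(t_0\le t\le t_1).\tag{15}$$
All maps $\mathsf X_{t,t'}$ are $K_*$-conditioned. Variation of constants therefore gives
$$|\mathsf X_{t_1,t}(0)|\le K_*\int_t^{t_1}|u_\tau(0)|\,d\tau,\qquad\|D^2\mathsf X_{t_1,t}\|\le K_*^3\int_t^{t_1}\sup\|D^2u_\tau\|\,d\tau.$$
For $t\ge t_0$, both quantities are at most $\Gamma^C$. So is the second derivative of $\mathsf X_{t_1,t}^{-1}$.

Let $\Lambda=\Gamma^{C_2}$, where the absolute constant $C_2$ is chosen in Step 4. Divide $[t_0,t_1]$ into $N_0$ intervals of length $h$, with endpoints $\tau_i=t_1-ih$. Put
$$T_i=\mathsf X_{t_1,\tau_i},\qquad\bar u_i=\frac1h\int_{\tau_{i+1}}^{\tau_i}u_t\,dt.$$
All these flows act as the identity on the padding. By (15),
$$\|\mathsf X_{\tau_i,\tau_{i+1}}-\mathrm{id}-h\bar u_i\|_{C^1(B_\Lambda)}\le\Lambda^Ch^2\le h/\Lambda,\tag{16}$$
where we choose $h\le\Lambda^{-C_0}$ of the order of a sufficiently high power of $1/\Lambda$.

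**Step 3: Evaluating the velocity from gradients.** We use Theorem 1 of Vempala and Wibisono (2019). Suppose that $\pi\propto e^{-W}$ satisfies a log-Sobolev inequality with constant $\lambda$ and that $\nabla W$ is $L'$-Lipschitz. Then the laws $\nu_j$ of the unadjusted Langevin algorithm with step size $\eta'\le\lambda/(4L'^2)$ satisfy
$$\mathrm{KL}(\nu_j\|\pi)\le e^{-\lambda\eta'j}\,\mathrm{KL}(\nu_0\|\pi)+8\eta'dL'^2/\lambda.$$
Moreover, $W_2^2(\nu_j,\pi)\le2\,\mathrm{KL}(\nu_j\|\pi)/\lambda$ (Otto and Villani, 2000).

Take $\pi=\pi_{t,x}$ with $t\ge t_0$ and $|x|\le5\Lambda$, and take $\nu_0=\gamma$. Then $L'$ and $1/\lambda$ are at most $\Lambda^C$. By the log-Sobolev inequality, so is $\mathrm{KL}(\nu_0\|\pi)$. Any prescribed accuracy $\Lambda^{-C}$ in $W_2$ is thus reached with polynomially many calls to $\nabla U$.

By (6), $\bar u_i(x)$ is the expectation of $x-(x-e^{-t}Z)/v_t$, where $t$ is uniform on $[\tau_{i+1},\tau_i]$ and $Z\sim\pi_{t,x}$. Replace $Z$ by the Langevin output. The resulting estimator has bias at most $\Lambda^{-C_0}/4$, and its second moment is at most $\Lambda^C$ by (13). A coordinatewise median of means then estimates $\bar u_i(x)$ within $\Lambda^{-C_0}/2$, with failure probability $\beta'$, using $\Lambda^C\log(2d/\beta')$ calls.

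Take a $\Lambda^{-C_0-2}$-net of $B_{4\Lambda}$ with at most $\Lambda^{Cd}$ points. Define $\hat u_i(x)$ as the estimate at a nearest net point. Draw all random numbers once, independently of $U$, and make them part of the program. A union bound with $\beta'=\Lambda^{-Cd}$ shows that, with probability at least $1/2$,
$$|\hat u_i-\bar u_i|\le\Lambda^{-C_0}\quad\text{on }B_{4\Lambda}\text{, for all }i<N_0.$$
Each evaluation of $\hat u_i$ costs at most $\Lambda^C$ calls. We work on this event.

**Step 4: Composing the steps.** Let $\Phi_i$ be the flow that Proposition 11 provides for $\bar u_i$, and let $F=\Phi_{N_0-1}\circ\dots\circ\Phi_0$. The bounds on the depth and on $Q$ follow at once.

To control the error, put $E_i=T_i^{-1}\circ\Phi_{i-1}\circ\dots\circ\Phi_0$. Then $E_0=\mathrm{id}$ and
$$E_{i+1}=(T_{i+1}^{-1}\circ\Phi_i\circ T_i)\circ E_i.$$
For large $C_2$, we have $T_i(B_{R+2})\subset B_\Lambda$. By Proposition 11, inequality (16) and Step 2, the map in parentheses is within $\Gamma^Ch/\Lambda$ of the identity in $C^1(B_{R+2})$. This constant $C$ does not depend on $C_2$. Since $N_0h\le t_1$, induction gives
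$$\|E_i-\mathrm{id}\|_{C^1(B_{R+1})}\le\varepsilon':=\Gamma^C/\Lambda\qquad(i\le N_0).$$
By choosing $C_2$, we can make $\varepsilon'$ smaller than any prescribed power of $1/\Gamma$.

Every partial composition of $F$ has the form $\Pi\circ T_i\circ E_i$, where $\Pi$ is a partial composition of $\Phi_i$. Moreover, $F=T_{N_0}\circ E$ with $E=E_{N_0}$. Propositions 5 and 11 now give all conditioning claims.

Finally, $E$ is a diffeomorphism. Writing $\gamma$ also for the Gaussian density, a change of variables gives
$$1-\mathrm{TV}(E_\#\gamma,\gamma)=\int\min\big\{\gamma(z),\ \gamma(E(z))\,|\det DE(z)|\big\}\,dz\ge\gamma(B_{R+1})\,e^{-(R+2)\varepsilon'}(1-\varepsilon')^D.$$
We have $\gamma(B_{R+1}^c)\le e^{-1/2}\varepsilon$, so $\mathrm{TV}(E_\#\gamma,\gamma)\le4\varepsilon/5$ for large $C_2$. Since $T_{N_0}$ maps $p_{t_1}\otimes\gamma_k$ to $p_{t_0}\otimes\gamma_k$, inequality (14) yields $\mathrm{TV}(F_\#\gamma_D,\,p\otimes\gamma_k)\le\varepsilon$. ∎

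## References

- E. Andersén and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 1992.
- D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
- J. Behrmann, P. Vicol, K.-C. Wang, R. Grosse, and J.-H. Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*, 2021.
- A. Caterini, A. Doucet, and D. Sejdinovic. Hamiltonian variational auto-encoder. *NeurIPS*, 2018.
- K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- G. Conforti. Weak semiconvexity estimates for Schrödinger potentials and logarithmic Sobolev inequality for Schrödinger bridges. *Probab. Theory Related Fields*, 2024.
- G. Conforti, D. Lacker, and S. Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. Preprint, 2023.
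- J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.
- L. Dinh, J. Sohl-Dickstein, and S. Bengio. Density estimation using Real NVP. *ICLR*, 2017.
- F. Draxler, S. Wahl, C. Schnörr, and U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024.
- C. Durkan, A. Bekasov, I. Murray, and G. Papamakarios. Neural spline flows. *NeurIPS*, 2019.
- M. Gentiloni-Silveri and A. Ocello. Beyond log-concavity and score regularity: improved convergence bounds for score-based generative models in W2-distance. *ICML*, 2025.
- C.-W. Huang, L. Dinh, and A. Courville. Augmented normalizing flows: bridging the gap between generative flows and latent variable models. Preprint, 2020.
- I. Ishikawa, T. Teshima, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama. Universal approximation property of invertible neural networks. arXiv:2204.07415, 2022.
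- M. Iske and C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- D. Kingma and P. Dhariwal. Glow: generative flow with invertible 1×1 convolutions. *NeurIPS*, 2018.
- F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.
- G. Kremling, F. Iafrate, M. Taheri, and J. Lederer. Non-asymptotic error bounds for probability flow ODEs under weak log-concavity. arXiv:2510.17608, 2025.
- H. Lee, C. Pabbaraju, A. Sevekari, and A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951, 2021.
- D. Levy, M. Hoffman, and J. Sohl-Dickstein. Generalizing Hamiltonian Monte Carlo with neural networks. *ICLR*, 2018.
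- D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Z. U. Rehman and G. Friesecke. Sampling Boltzmann distributions via normalizing flow approximation of transport maps. arXiv:2603.14258, 2026.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.
- S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
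- A. C.-C. Yao. Coherent functions and program checkers. *STOC*, 1990.
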